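# Multiple Equilibria in a Mean-Variance Portfolio Selection Game with Unequal Relative Performance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Sun constructed a wealth-independent Nash equilibrium for mean-variance investors who compare their wealth with the average, using a weight $\lambda^M$ in the mean and a weight $\lambda^V$ in the variance. We determine how far this existence result can be strengthened to uniqueness, for $N\ge2$ identical investors using symmetric, bounded, nondegenerate feedback rules. Under a known constant expected return different from the interest rate, with rules based on time and average wealth, the equilibrium is unique if and only if it is at least as good as nobody trading. Otherwise there is a continuum of better Markov equilibria. If the rules may also use a passive benchmark, uniqueness holds if and only if $\lambda^M=\lambda^V$; when it fails, other equilibria lie arbitrarily close to the known one. This second result extends to partial information, provided that both possible expected returns lie on the same side of the interest rate and an observable clock is added to the state. All equilibria we construct have unique strong wealth processes. They arise as two-phase solutions of a forward-backward parabolic system.

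**MSC (2020):** 91A15, 91G10, 35R35, 60H10

**Keywords:** mean-variance portfolio selection, relative performance, time inconsistency, multiple equilibria, forward-backward parabolic equations

## 1 Introduction

A fund manager sees the average performance of her peers and is judged against it. One might expect her position to react to that average. This paper asks when such a reaction can occur in equilibrium.

We work in the game of Huang and Sun [6]. Each of $N$ investors trades a common stock and evaluates the mean of $X_i(T)-\lambda^M\overline X(T)$ against the variance of $X_i(T)-\lambda^V\overline X(T)$, where $\overline X$ is the average wealth. In an equilibrium, no investor gains to first order from a brief deviation, given the rules of her peers and of her own future selves. Under both full and partial information, [6] constructs an equilibrium $\pi^*$ which, like the one-investor policy of Basak and Chabakauri [1], ignores wealth.

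The conclusions drawn from this game, including the default probability in [6, Appendix D], presume that $\pi^*$ is the equilibrium played. The closest uniqueness result is that of Chouhan and Thirumulanathan [3], which covers bounded, suitably regular strategies that do not depend on wealth. Their Remark 2.5 leaves wealth-dependent equilibria open. The uniqueness theorem of Hu, Jin and Zhou [5] concerns one agent with open-loop controls, while the players in Possamaï and Rossato [12] control only the drift. We show that uniqueness fails even for bounded rules with strongly well-posed wealth equations. For identical investors and the symmetric nondegenerate rules defined in Section 2, we find exactly when it fails.

First, let the expected return be a known constant $\mu\ne r$. Consider the profiles $\pi_i=w(t,\overline X)\pi^*$, with $w$ between two positive constants. Theorem 3.1 shows that $w=1$ is the only such equilibrium if and only if
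$$(N-\lambda^M)(1-\lambda^V)\le 2(1-\lambda^M)(N-\lambda^V).\tag{1.1}$$
This says precisely that $\pi^*$ is no worse than nobody trading. When (1.1) fails, equilibrium values are dense between those two outcomes, for every horizon. For $r=0$, the equilibrium probability of default can then be made arbitrarily small (Proposition 5.1).

Second, let the rules respond to the gap between average wealth and a passive benchmark. Then other equilibria exist if and only if $\lambda^M\ne\lambda^V$ (Corollary 4.1). They can be uniformly close to $\pi^*$ and strictly better for everyone at time $0$. This holds also when the expected return is hidden, whether constant or alternating, as long as its two values lie on the same side of $r$. These rules are Markov in a state enlarged by the benchmark and a clock. Under a known constant return, no enlargement is needed if one additional investor disregards relative performance (Corollary 4.2).

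It is shown in [3, Theorem A] that unequal weights create an externality which a planner could exploit. In our equilibria the investors exploit it without a planner. After the first-order conditions are solved, the equation for the value is not monotone in its second derivative: it is forward parabolic for some positions and backward parabolic for others. We construct solutions that alternate between these two phases.

Non-uniqueness for forward-backward equations goes back to Höllig [4], and Terracina [14] established it for two-phase solutions with an unstable phase. In differential games, ill-posed Nash systems appear in Bressan and Shen [2], and nearly collusive nonlinear Markov strategies on an infinite horizon appear in Tsutsui and Mino [15]. Three further matters arise here. Time inconsistency couples the value to a second equation. The equilibrium condition must hold at every state, including the phase boundaries. Finally, the wealth equation must have a strong solution although its volatility jumps.

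Section 2 fixes the model. Sections 3 and 4 treat the two families of rules, and Section 5 discusses implications and limitations. Proofs are in the appendices.

## 2 The Setup

Fix a horizon $T>0$, an interest rate $r\ge0$, and a stock $S$ with volatility $\sigma>0$ and expected return $\mu$. We consider two settings from [6].

- **(F)** The return $\mu\ne r$ is a known constant. Let $W$ be the driving Brownian motion, and set $a(t):=(\mu-r)/\sigma$ and $\underline a:=|a|$.
- **(P)** The return takes values in $\{\mu_1,\mu_2\}$ and is hidden. It is constant or a Markov chain, independent of the noise, and $(\mu_1-r)(\mu_2-r)>0$. The posterior probability $P(t)$ of $\mu_1$ is a time-homogeneous diffusion driven by the innovation Brownian motion $W$. Set $a(t):=(\mu_2+(\mu_1-\mu_2)P(t)-r)/\sigma$ and $\underline a:=\min_j|\mu_j-r|/\sigma$.

In both settings $a$ is bounded, $|a|\ge\underline a>0$, and investors observe
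$$dY:=\sigma^{-1}(dS/S-r\,dt)=a\,dt+dW.$$

There are $N\ge2$ investors with common parameters $\gamma>0$ and $\lambda^M,\lambda^V\in[0,1)$. Investor $i$ holds the amount $\pi_i$ in the stock and has wealth $X_i$. Put $Z_i:=\gamma e^{r(T-t)}X_i$ and $u_i:=\gamma\sigma e^{r(T-t)}\pi_i$, so that $dZ_i=u_i\,dY$. Her criterion $J_i$, conditional on the current state, is given by
$$\gamma J_i=\mathbb E\big[Z_i(T)-\lambda^M\overline Z(T)\big]-\tfrac12\mathrm{Var}\big[Z_i(T)-\lambda^V\overline Z(T)\big].\tag{2.1}$$
We write
$$n:=N-1,\quad \alpha:=1-\lambda^M,\quad\beta:=1-\lambda^V,\quad \kappa:=\frac{n+\alpha}{n+\beta},\quad \delta:=\alpha-\kappa\beta=\frac{n(\lambda^V-\lambda^M)}{n+\beta}.\tag{2.2}$$

Let $u^*$ be the normalized position in the equilibrium $\pi^*$ of [6, Theorems 3.1, 3.2 and 4.2], and let $V_i^*$ be its value. We need only that $u^*$ is bounded, does not depend on wealth, and satisfies
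$$\beta\int_t^Tu^*\,dY=c^*+\kappa\int_t^Ta\,dW,\tag{2.3}$$
where $c^*$ is known at time $t$. In (F) this is clear from $u^*=\kappa a/\beta$. In (P) it is Itô's formula for $c^*=\gamma c_i(t,P(t))$, where $c_i$ solves the Cauchy problem [6, (3.27)].

Fix $\ell\ne0$ and put $s_0:=\underline a^2T$. Define a *clock* and an *index* by
$$s(t):=s_0-\int_0^ta^2\,du,\qquad \xi(t):=\frac1\ell\Big(\overline Z(t)-\int_0^t(u^*-\ell a)\,dY\Big).\tag{2.4}$$
The index compares average wealth with a benchmark that no investor can influence. A *state* consists of $t$, the wealths, the belief, $\xi\in\mathbb R$, and $s\le\underline a^2(T-t)$. In (F) there is no belief and $s=a^2(T-t)$. From every state, $s(T)\le0$.

**Definition 2.1.** An *$\ell$-rule* is a Borel function $w(s,\xi)$ that lies between two positive constants and equals $1$ for $s\le0$. Under this rule every investor holds
$$u_i=u^*+\ell a\,\big(w(s,\xi)-1\big),\qquad\text{so that}\qquad d\xi=a\,w(s,\xi)\,dY.\tag{2.5}$$
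The rule is *solvable* if (2.5) has an adapted solution from every, possibly random, state. It is *well-posed* if this solution is also unique and strong.

The rule $w\equiv1$ gives $\pi^*$. A *deviation* of investor $i$ is a progressively measurable, square-integrable position, together with an adapted solution of the wealth equations in which the others follow the rule. Let $J_i^h$ be her criterion when she deviates on $[t,t+h)$ and then returns to the rule. Let $V_i$ be her criterion when nobody deviates.

**Definition 2.2.** A solvable rule is an *equilibrium* if $\liminf_{h\downarrow0}(V_i-J_i^h)/h\ge0$ for every investor, every state with $t<T$, and every deviation.

**Remark 2.1.** This is the condition in [6, Definitions 3.1 and 3.2]. Our deviations include every admissible Markov deviation whose wealth equations can be solved. Our uniqueness proofs use only bounded Markov deviations, so restricting to Markov deviations changes none of the results.

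## 3 The Case of Rules Based on Average Wealth

Consider (F) with $\ell=\kappa/\beta$. The benchmark in (2.4) vanishes, and $(s,\xi)$ is a change of variables in $(t,\overline x)$. The $\ell$-rules are then exactly the Markov profiles
$$\pi_i=w(t,\overline X(t))\,\pi^*(t),\qquad i=1,\dots,N,\tag{3.1}$$
with $w$ Borel and between two positive constants.

If nobody trades, the criterion equals $V_i^0:=e^{r(T-t)}(x_i-\lambda^M\overline x)$. By [6, Theorem 3.1],
$$V_i^*-V_i^0=\frac{a^2(T-t)}{\gamma}\,v^*,\qquad v^*:=\frac{\alpha\kappa}\beta-\frac{\kappa^2}2.$$
The inequality $v^*\ge0$ is (1.1).

**Theorem 3.1.** *Assume (F).*

*(i) If (1.1) holds, every equilibrium of the form (3.1) has $w=1$ a.e.*

*(ii) If (1.1) fails, fix $\vartheta\in(0,1)$. For every sufficiently small $\varepsilon>0$ there is a well-posed equilibrium of the form (3.1) whose values satisfy, uniformly over all states,*
$$V_i-V_i^0=\vartheta\,(V_i^*-V_i^0)+O(\varepsilon).$$
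*Distinct $\varepsilon$ give distinct equilibria. At time $0$, every investor strictly prefers each of them to $\pi^*$.*

The proof is in Appendix C.

**Remark 3.1.** For $\lambda^V=0$, multiplicity occurs exactly when $\lambda^M>N/(2N-1)$. It occurs for all large $N$ whenever $2\lambda^M>1+\lambda^V$. If $\mu>r$, these equilibria involve no short sales.

## 4 The Case of Rules Based on a Benchmark

We now allow any $\ell\ne0$, in either setting. Put
$$B:=(n+\beta)\ell,\qquad D:=\beta(n+\beta)\ell^2,\qquad \Delta:=-\delta\ell-\tfrac12\beta^2\ell^2,\qquad w_0:=\frac{2\Delta}{n\beta\ell^2}.\tag{4.1}$$
The number $\Delta$ is the gain in $\gamma J_i$, per unit of the clock, if all investors hold the benchmark instead of $u^*$.

### 4.1 The Extended HJB Equation

Primes on functions of $(s,\xi)$ denote $\xi$-derivatives. Let $\mathcal W$ be the class of bounded continuous functions $v$ on $[0,s_0]\times\mathbb R$ such that $v(0,\cdot)=0$, $v'$ is bounded and Hölder continuous, and $v_s,v''$ are bounded in $L^2((0,s_0)\times(\xi,\xi+1))$ uniformly in $\xi$. We extend such functions by zero to $s<0$. Given a rule $w$, consider
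$$k_s=\tfrac12w^2k''+wk'+\beta\ell(w-1),\tag{4.2}$$
$$\varphi_s=\tfrac12w^2\varphi''+w\varphi'+\alpha\ell(w-1)-\tfrac12(\Gamma^2-\kappa^2),\tag{4.3}$$
where $\Gamma:=\kappa+\beta\ell(w-1)+wk'$.

**Lemma 4.1.** *For every $\ell$-rule, (4.2)–(4.3) have solutions $k,\varphi\in\mathcal W$. If the rule is solvable, any such solutions satisfy $\gamma(V_i-V_i^*)=\varphi(s,\xi)$.*

The belief does not appear: by (2.3), its whole effect is absorbed by the benchmark and the clock. The first-order condition of an investor is
$$w\varphi''+\varphi'+\kappa B=\Gamma\,(B+k').\tag{4.4}$$

**Lemma 4.2.** *Let $w$ be a solvable $\ell$-rule.*

*(i) If $w$ is an equilibrium, then (4.4) holds a.e.*

*(ii) Suppose that $\varphi$ is $C^1$ for $s>0$, and that $\varphi''$ has a bounded upper semicontinuous version for which (4.3)–(4.4) hold at every point with $s>0$. If $\sup|k'|<|B|$ and $\sup\varphi''<(|B|-\sup|k'|)^2$, then $w$ is an equilibrium.*

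Both lemmas are proved in Appendix A. Solving (4.4) for $\varphi''$ and inserting the result into (4.3) gives
$$\varphi''=D(1-1/w)+O(|\varphi'|+|k'|),\qquad \varphi_s=F(w)+O(|\varphi'|+|k'|),\tag{4.5}$$
where
$$F(w):=\tfrac12n\beta\ell^2(w-1)(w-w_0).$$
If $w_0\le0$, the leading terms of $\varphi_s$ and $\varphi''$ have the same sign, as in the heat equation. If $0<w_0<1$, then for each $\rho\in(0,\Delta)$ the equation $F(w)=\rho$ has two roots,
$$0<w_-<w_0<1<w_+ .$$
The value can thus grow at the same rate in a concave region and in a convex region.

### 4.2 Uniqueness and Multiplicity

The next result joins such regions into an exact solution.

**Proposition 4.1.** *Let $0<w_0<1$ and $0<\rho<\Delta$. There are $C,c_0>0$ such that, for every small $\varepsilon>0$, the system (4.2)–(4.4) has a solution $(w,k,\varphi)$, $\varepsilon$-periodic in $\xi$, with $k,\varphi\in\mathcal W$ and the following properties.*

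*(a) For each $s\in(0,s_0]$, a period consists of a nonempty open interval (a band), on which $|w-w_-|\le C\varepsilon$, and a closed interval of positive length (a gap), on which $1-C\varepsilon\le w\le w_++C\varepsilon$.*

*(b) For $s$ bounded away from $0$, the endpoints of the bands are $7/8$-Hölder in $s$, and $w$ is uniformly $3/4$-Hölder in $\xi$ on each band and each gap.*

*(c) $|\varphi'|+|k'|\le C\varepsilon$ and $|\varphi_s-\rho|\le C(\varepsilon+e^{-c_0s/\varepsilon^2})$.*

*(d) The conditions on $\varphi$ and $k$ in Lemma 4.2(ii) hold.*

**Lemma 4.3.** *The rules in Proposition 4.1 are well-posed.*

See Appendix B for the proofs. The remaining results of this section are proved in Appendix C.

**Theorem 4.1.** *Assume (F) or (P), and fix $\ell\ne0$.*

*(i) If $w_0\le0$, every equilibrium $\ell$-rule equals $1$ a.e.*

*(ii) If $0<w_0<1$ and $0<\rho<\Delta$, the rules in Proposition 4.1 form a continuum of well-posed equilibria. Uniformly over all states, $\gamma(V_i-V_i^*)=\rho\,s^++O(\varepsilon)$.*

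*(iii) If $w_0<1$, the only equilibrium $\ell$-rule that is uniformly continuous for $s>0$ is $w\equiv1$.*

By (iii), the rules in (ii) cannot be replaced by uniformly continuous ones.

**Corollary 4.1.** *Assume (F) or (P). An equilibrium $\ell$-rule that is not a.e. equal to $1$ exists for some $\ell\ne0$ if and only if $\lambda^M\ne\lambda^V$. In that case:*

*(i) The closure of the set of time-$0$ gains $V_i-V_i^*$ of well-posed equilibria contains $[0,\ \delta^2s_0/(2\gamma\beta^2)]$.*

*(ii) For each $\eta>0$ there is a continuum of well-posed equilibria with $|\pi_i-\pi^*|\le\eta$ at all states and $V_i>V_i^*$ at time $0$.*

In (F), the right endpoint in (i) is the gain from the best common constant normalized position, $u_i=\alpha a/\beta^2$.

**Corollary 4.2.** *Assume (F) and $\lambda^M\ne\lambda^V$. Add to the game one investor whose two weights are zero. The resulting $(N+1)$-player game has a continuum of bounded equilibria that are Markov in time and the wealth vector and have unique strong wealth processes. They can be chosen arbitrarily close, in the uniform norm, to the equilibrium of [6, Theorem 3.1].*

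## 5 Discussion

### 5.1 Self-Fulfilling Deleveraging

In Theorem 3.1(ii), all investors cut their positions at once when average wealth enters a band, from either side. Because $v^*<0$, less trading benefits everyone, so the value has a concave peak on the band. A larger position would move the average off the peak sooner, and this deters each investor from taking one. The bands therefore sustain themselves, although nothing in the market distinguishes those wealth levels.

### 5.2 The Probability of Default

As in [6, Appendix D], let $r=0$ and let $\tau_i$ be the first time that $X_i$ falls below a fixed level smaller than $x_i$. Under $\pi^*$, $\mathbb P(\tau_i<T)$ is a positive number. The equilibrium condition does not determine it.

**Proposition 5.1.** *For the equilibria constructed in Theorem 3.1(ii),*
$$\mathbb E\int_0^Tw\,dt=\vartheta T+O(\varepsilon),\qquad \mathbb E\int_0^Tw^2\,dt=\vartheta T+O(\varepsilon).$$
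*Hence, in (F) with $r=0$, the infimum of $\mathbb P(\tau_i<T)$ over equilibria is zero whenever (1.1) fails.*

The proof is in Appendix C.

### 5.3 Limitations

Our uniqueness statements concern the symmetric nondegenerate rules of Definition 2.1, not all Markov strategies. In (P) we use the extra state variables (2.4), and we need $|a|\ge\underline a>0$ so that the clock surely runs out by time $T$. We do not settle the case $\mu_2\le r\le\mu_1$, nor multiplicity in the original state $(t,\boldsymbol x,p)$. The model with an observed alternating return is not treated.

## A Proofs of Auxiliary Results

### A.1 Proof of Lemma 4.1

Let $f$ be bounded and Borel, and consider $v_s=\frac12w^2v''+wv'+f$ with $v(0,\cdot)=0$. When $w$ and $f$ are mollified, the bounded classical solution obeys three estimates that depend only on the bounds for $w$, $1/w$ and $f$.

- The maximum principle gives $|v|\le Cs$.
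- Multiplication by $-v''e^{-|\xi-\xi_0|}$ and Gronwall's inequality give the $L^2$ bounds in the definition of $\mathcal W$, and the same bound for $v'$.
- The function $v'$ solves $(v')_s=(\frac12w^2(v')'+wv'+f)'$ with zero initial data. The De Giorgi–Nash estimates [10, Theorems III.8.1 and III.10.1] therefore bound its supremum and a Hölder norm.

A weak limit is a solution in $\mathcal W$. Apply this first to (4.2) and then to (4.3).

In the time scale $\theta=\int_t^\cdot a^2\,du$, equation (2.5) reads
$$d\xi=w(s-\theta,\xi)\,(d\theta+d\widetilde W)\tag{A.1}$$
for a Brownian motion $\widetilde W$. We use three facts from [9, Chapter 2]. First, (A.1) has a weak solution. Second, a scalar Itô process with bounded coefficients and volatility bounded away from zero satisfies Krylov's estimate $\mathbb E\int|f(\theta,\xi_\theta)|\,d\theta\le C\|f\|_{L^2}$ on bounded time intervals. Third, Itô's formula holds along such a process for functions in $\mathcal W$. Since $s(T)\le0$, we obtain
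$$\int_t^T\beta\ell a(w-1)\,dY=k(s(t),\xi(t))+\int_t^Ta(\Gamma-\kappa)\,dW,\tag{A.2}$$
$$\varphi(s(t),\xi(t))=\mathbb E_t\int_t^Ta^2\big\{\alpha\ell(w-1)-\tfrac12(\Gamma^2-\kappa^2)\big\}\,du.\tag{A.3}$$
By (2.3) and (A.2), the variance in (2.1) is $\mathbb E\int_t^Ta^2\Gamma^2du$, compared with $\mathbb E\int_t^Ta^2\kappa^2du$ under $\pi^*$. The mean exceeds that under $\pi^*$ by $\mathbb E\int_t^Ta^2\alpha\ell(w-1)du$. The claim follows from (A.3). ∎

### A.2 Proof of Lemma 4.2

We first expand the gain from a deviation at a state with clock $s$ and index $\xi$. Write the deviating position as $u^*+\ell a(w-1+Ny)$, so that $d\xi=a(w+y)\,dY$. Integrals without limits run over $[t,t+h]$. Put
$$I_h:=\int ay\,dY,\qquad A_h:=\mathbb E\int a^2y^2\,du.$$
Then $A_h\to0$, $\|I_h\|_2=\sqrt{A_h}\,(1+o(1))$, and $\mathbb EI_h=o(\sqrt{A_h})$. Applying (A.2)–(A.3) from time $t+h$ gives
$$\gamma(J_i^h-V_i^*)=\mathbb E\varphi(s(t+h),\xi(t+h))+\mathbb E\int a^2\big\{\alpha\ell(w-1)+\kappa By+\tfrac12\kappa^2\big\}du-\tfrac12\mathrm{Var}\,U_h,$$
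where
$$U_h:=\kappa\int a\,dW+\int\beta\ell a(w-1)\,dY+BI_h+k(s(t+h),\xi(t+h)).$$

Along a weak solution of (A.1), we have $k(s,\xi)=\mathbb Ek(s-\theta,\xi_\theta)+O(\theta)$ and $\mathbb E\xi_\theta=\xi+O(\theta)$. Since $k'$ is Hölder continuous, it follows that $k(s,\xi)-k(s-\theta,\xi)=o(\sqrt\theta)$.

Let $S_h$ be the mean of $k'(s(t+h),\cdot)$ between $\xi$ and $\xi(t+h)$. It is bounded by $\sup|k'|$ and tends to $k'(s,\xi)$ in every $L^p$, $p<\infty$. Integrals of bounded processes against $W$ or $Y$ are $O(\sqrt h)$ in $L^4$. Hence
$$U_h=k(s,\xi)+\int a\Gamma\,dW+(B+S_h)I_h+o_{L^2}(\sqrt h).$$
Hölder's inequality with exponents $4,4,2$ shows that the covariance of the two middle terms is $\mathbb E\int a^2y\Gamma(B+k')du+o(\sqrt{hA_h})$. Therefore
$$\begin{aligned}\gamma(J_i^h-V_i)={}&\mathbb E\varphi(s(t+h),\xi(t+h))-\varphi(s,\xi)-\tfrac12\mathrm{Var}\big[(B+S_h)I_h\big]+o(h+A_h)\\&+\mathbb E\int a^2\big\{\alpha\ell(w-1)-\tfrac12(\Gamma^2-\kappa^2)+y\,[\kappa B-\Gamma(B+k')]\big\}du.\end{aligned}\tag{A.4}$$

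(i) For rational $b>0$ take $y=b-w(s,\xi)$. This is a bounded Markov deviation, under which $d\xi=ab\,dY$. The variance in (A.4) equals $\mathbb E\int a^2y^2(B+k')^2du+o(h)$. Itô's formula and (4.3) give
$$\gamma(J_i^h-V_i)=\mathbb E\int a^2\,\Psi_b(s(u),\xi(u))\,du+o(h),$$
where
$$\Psi_b:=(b-w)\big[w\varphi''+\varphi'+\kappa B-\Gamma(B+k')\big]+\tfrac12(b-w)^2\big[\varphi''-(B+k')^2\big].$$

Fix the initial belief, and for $s\in(0,s_0)$ start at $t=T-s/\underline a^2$. The law of the increments of $(s(\cdot),\xi(\cdot))$, jointly with $a$, does not depend on $(s,\xi)$. Thus $h^{-1}\mathbb E\int a^2\Psi_b\,du$ is the convolution of $\Psi_b$ with a measure that converges weakly to a positive multiple of the Dirac mass at $0$.

The local $L^1$ norms of $\Psi_b$ are uniformly bounded. The convolutions therefore converge in $L^1_{\rm loc}$, and a.e. along a subsequence. The equilibrium condition yields $\Psi_b\le0$ a.e., simultaneously for all rational $b>0$. As a polynomial in $b$, $\Psi_b$ vanishes at $b=w>0$, so its derivative vanishes there. This is (4.4).

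(ii) Let $s>0$, so that $s(t+h)>0$ for small $h$. The volatility $a(w+y)$ may now vanish or be unbounded. We therefore apply Itô's formula to mollifications of $\varphi$. Their first derivatives converge boundedly and pointwise. Their second derivatives are bounded and have upper limit at most $\varphi''$ everywhere. Fatou's lemma gives
$$\mathbb E\varphi(s(t+h),\xi(t+h))-\varphi(s,\xi)\le\mathbb E\int a^2\big\{-\varphi_s+(w+y)\varphi'+\tfrac12(w+y)^2\varphi''\big\}du.$$
For $s\le0$ this is trivial, and (4.3)–(4.4) hold with $w=1$ and $k=\varphi=0$.

Since $\mathbb E[(B+S_h)I_h]=o(\sqrt{A_h})$, the variance in (A.4) is at least $(|B|-\sup|k'|)^2A_h-o(A_h)$. Using (4.3)–(4.4), we conclude that
$$\gamma(J_i^h-V_i)\le-c_1A_h+o(h+A_h)$$
for some $c_1>0$. Hence $\limsup_{h\downarrow0}(J_i^h-V_i)/h\le0$. ∎

## B Construction of the Equilibria

### B.1 Proof of Proposition 4.1

We solve the backward parabolic phase in reversed time and use it as an obstacle for the forward phase. A Legendre transform, as in Kinderlehrer and Nirenberg [8], fixes the free boundaries.

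**Step 1: Rescaling.** With $(q,p_1,p_2)=(\varphi'',\varphi',k')$, equation (4.4) reads
$$w=\mathsf W(q,p_1,p_2):=\frac{D+p_1+(\beta\ell-\kappa)p_2}{(\beta\ell+p_2)(B+p_2)-q}.$$
Let $\mathsf H(q,p_1,p_2)$ be the right side of (4.3) with this $w$. Both functions are smooth near $(-\infty,D)\times\{(0,0)\}$, and
$$H(q):=\mathsf H(q,0,0)=F\big(D/(D-q)\big).$$
Set $c:=D(1/w_--1)>0$ and $q_+:=D(1-1/w_+)\in(0,D)$. Then
$$H(0)=0,\qquad H(-c)=H(q_+)=\rho,\qquad H'(-c)<0,\qquad H'>0\text{ on }[0,q_+].$$

Put $\tau=s/\varepsilon^2$, $x=\xi/\varepsilon$ and $\Theta=s_0/\varepsilon^2\ge1$, and divide $\varphi$ and $k$ by $\varepsilon^2$. We seek $1$-periodic solutions on $[0,\Theta]\times\mathbb R$, vanishing at $\tau=0$, of
$$\varphi_\tau=\mathsf H(\varphi_{xx},\varepsilon\varphi_x,j),\tag{B.1}$$
$$k_\tau=\tfrac12w^2k_{xx}+wj+\beta\ell(w-1),\qquad w=\mathsf W(\varphi_{xx},\varepsilon\varphi_x,j),\tag{B.2}$$
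with $j=\varepsilon k_x$.

Let $[v]$ be the $3/4$-Hölder seminorm for the parabolic distance. Define
$$|v|_*:=\sup|v|+[v],\qquad \|v\|:=\sup|v|+\sup_{0<\tau_0\le1}\tau_0^{3/8}[v]_{\{\tau\ge\tau_0\}}.$$
Both are algebra norms. We use two standard interpolation facts for periodic functions, and for functions on $[0,1]$ with constant boundary values. Bounds on $v_\tau$ and $v_{xx}$ make $v_x$ Lipschitz for the parabolic distance. Bounds on $[v_\tau]$ and $[v_{xx}]$ in addition make $v_x$ $7/8$-Hölder in $\tau$.

**Step 2: The profile for $\varepsilon=0$.** Set $m_\infty:=c/(c+q_+)\in(0,1)$ and
$$f(m):=c^{-1}\big(\rho-H(c/m-c)\big).$$
Then $f(m_\infty)=0$ and $f'>0$ on $[m_\infty,1]$. Solve
$$m_\tau=f(m)_{zz}\ \text{ for }0<z<1,\qquad m=m_\infty\ \text{ at }z=0,1,\qquad m(0,\cdot)=1.$$
To do so, approximate the initial value by smooth compatible data in $[m_\infty,1]$ and use the classical theory of uniformly parabolic quasilinear equations [10, Chapter V]. The maximum principle gives $m_\infty\le m\le1$.

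On cylinders of radius comparable to $\sqrt\tau\wedge1$, apply the De Giorgi–Nash estimate to $m$. Then apply Schauder's estimate to $f(m)_\tau=f'(m)f(m)_{zz}$. Both hold up to $z=0,1$. The limit is therefore classical for $\tau>0$, and $\|m\|\le C$ independently of $\Theta$. Comparison with $Ce^{-c_0\tau}\cos(z-\frac12)$ gives
$$0\le f(m)\le Ce^{-c_0\tau}.\tag{B.3}$$
The function $1-m$ is nonnegative and equals $1-m_\infty$ at $z=0$. The bound on $\|m\|$ thus yields, for some $c_2>0$,
$$c_2(\sqrt\tau\wedge1)\le d(\tau):=\int_0^1(1-m)\,dz\le1-m_\infty.\tag{B.4}$$

Define $L^0$ by $L^0_{zz}=m$, $L^0(\tau,0)=0$ and $L^0(\tau,1)=\frac12$. Then $L^0(0,z)=z^2/2$. Also $L^0_\tau=f(m)$, because both sides vanish at $z=0,1$ and have the same second derivative. By the symmetry of $m$ about $z=\frac12$, we have $L^0_z(\tau,0)=d/2$ and $L^0_z(\tau,1)=1-d/2$.

**Step 3: The ansatz.** Let $\mathcal K$ be the set of triples $(j,\psi,g)$ of continuous functions, with $j,\psi$ defined on $[0,\Theta]\times\mathbb R$ and $1$-periodic, and $g$ defined on $[0,\Theta]\times[0,1]$, such that
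$$|j|_*\le C_1\varepsilon,\qquad |\psi_\tau|_*+|\psi_{xx}|_*\le C_2\varepsilon,\qquad\|g_\tau\|+\|g_{zz}\|\le C_3\varepsilon,$$
$$\psi(\Theta,\cdot)=0,\qquad g(\cdot,0)=g(\cdot,1)=0,\qquad g_z(0,0)=g_z(0,1).$$
This set is nonempty, convex, and compact in the uniform norm. We choose $C_1,C_2,C_3$ in Step 5. Until then, $\varepsilon$ is small depending on them, and $C$ depends on none of $C_1,C_2,C_3,\varepsilon,\Theta$.

For a triple in $\mathcal K$, put $L:=L^0+g$, $x_0:=L_z(\tau,0)$ and $x_1:=L_z(\tau,1)$. Then $L_{zz}\ge m_\infty/2$, and $(\tau,z)\mapsto(\tau,L_z)$ is bi-Lipschitz for the parabolic distance. The last condition defining $\mathcal K$ and interpolation give
$$|g_z(\tau,0)-g_z(\tau,1)|\le CC_3\varepsilon(\sqrt\tau\wedge1).$$
By (B.4), the *band* $(x_1-1,x_0)$ is therefore nonempty for every $\tau>0$. It lies in $\{|x|\le\frac12-m_\infty/4\}$. We call $[x_0,x_1]$ the *gap*, and parametrize it by $x=L_z(\tau,z)$. Define
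$$\varphi:=\rho\tau+\psi-\tfrac c2x^2+\begin{cases}0&\text{on the band},\\ c\,(zx-L(\tau,z))&\text{on the gap}.\end{cases}$$
Its derivatives are
$$(\varphi_\tau,\varphi_x,\varphi_{xx})=\begin{cases}(\rho+\psi_\tau,\ \psi_x-cx,\ \psi_{xx}-c)&\text{on the band},\\ (\rho+\psi_\tau-cL_\tau,\ \psi_x+cz-cx,\ \psi_{xx}-c+c/L_{zz})&\text{on the gap}.\end{cases}\tag{B.5}$$

At $x_0$ we have $z=L=L_\tau=0$. At $x_1$ we have $z=1$, $L=\frac12$ and $L_\tau=0$, so that $\varphi$ agrees there to first order with $\rho\tau+\psi-\frac c2(x-1)^2$. Hence $\varphi$ extends to a $1$-periodic $C^1$ function for $\tau>0$. The version of $\varphi_{xx}$ in (B.5) is upper semicontinuous, because gaps are closed and $c/L_{zz}>0$.

Define $w$ by (B.2). Up to an error that tends to zero with $\varepsilon$, it equals $w_-$ on the band and lies in $[1,w_+]$ on the gap.

**Step 4: Three linear problems.** We define a map $(j,\psi,g)\mapsto(\hat j,\hat\psi,\hat g)$.

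*The function $\hat j$.* Let $k$ be the periodic solution of the linear equation (B.2) with $k(0,\cdot)=0$, obtained as in Section A.1. Put $\hat j:=\varepsilon k_x$. We claim that
$$|k_x|_*\le C.\tag{B.6}$$

The source in (B.2) is bounded, so $|k|\le C\tau$. Multiplication by $-k_{xx}$ gives, over a period,
$$\frac d{d\tau}\int k_x^2+C^{-1}\int k_{xx}^2\le C.$$
By Poincaré's inequality, $\int k_x^2\le C$ at all times. It follows that $k_{xx}$ and $k_\tau$ are bounded in $L^2$ on unit time intervals. Fix $\tau_0\in(0,\Theta]$ and let $R:=(\sqrt{\tau_0}\wedge1)/2$. These bounds show that $k$ has oscillation at most $CR^2$ on each backward cylinder of radius $R$ with top at $\tau_0$.

We use the following case of Kim and Krylov [7, Theorem 2.5]. Let $A(\tau,x)$ lie between two positive constants. Suppose that on every cylinder of radius $\varrho$, the average of $|A(\tau,x)-A(\tau',x)|$ over $(\tau,\tau',x)$ is at most $\omega(\varrho)$, where $\omega(0+)=0$. Then, for $p>2$, the Cauchy problem for $\partial_\tau-A\partial_{xx}$ with zero data and an $L^p$ source is uniquely solvable in $W^{1,2}_p$ on a bounded time interval. The bound depends only on these data.

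Rescale the strip $\tau_0-R^2<\tau\le\tau_0$ parabolically to unit length. There, $w$ is uniformly $3/4$-Hölder on each band and each gap, and the interfaces are uniformly $7/8$-Hölder. A unit cylinder meets boundedly many interfaces, and each moves at most $C\varrho^{7/4}$ in time $\varrho^2$. Thus $A=w^2/2$, extended in time by reflection, satisfies the hypothesis with $\omega(\varrho)=C\varrho^{3/4}$.

Apply the theorem with $p=16$ to a cutoff times $k$ minus a constant, bounding the term in $k_x$ by the De Giorgi–Nash estimate. The Sobolev embedding gives, on the cylinder of radius $R/2$,
$$\sup|k_x|+R^{3/4}[k_x]\le C(R^{-1}\operatorname{osc}k+R)\le CR.$$
This controls the Hölder quotient of $k_x$ at nearby points. At points farther apart, the bound $|k_x|\le C(\sqrt\tau\wedge1)$ controls it. This proves (B.6).

*The function $\hat\psi$.* Fix a smooth $\chi$, supported in $(-\frac12,\frac12)$ and equal to $1$ for $|x|\le\frac12-m_\infty/4$. On the circle, solve
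$$\hat\psi_\tau-H'(-c)\hat\psi_{xx}=\chi\,\big[\mathsf H(\psi_{xx}-c,\varepsilon(\psi_x-cx),j)-\rho-H'(-c)\psi_{xx}\big],\qquad\hat\psi(\Theta,\cdot)=0.$$
Since $H'(-c)<0$, this is a heat equation in $\Theta-\tau$. The derivative of the spatial mean of $\hat\psi$ is the mean of the source. By the spectral gap on the circle, the remainder of $\hat\psi$ is bounded by $C$ times the supremum of the source. Schauder's estimate and Taylor's formula then give
$$|\hat\psi_\tau|_*+|\hat\psi_{xx}|_*\le C\big(\varepsilon+C_1\varepsilon+(C_2\varepsilon)^2\big).\tag{B.7}$$

*The function $\hat g$.* Let
$$\Lambda(z):=\max_{x\in\mathbb R}\big\{zx-x^2/2+\psi(0,x)/c\big\},\qquad g^0(z):=\Lambda(z)-\Lambda(0)-z^2/2.$$
Periodicity of $\psi$ gives $\Lambda(z+1)=\Lambda(z)+z+\frac12$. Hence $g^0$ is $1$-periodic and vanishes at $0$ and $1$. Since $\Lambda''=(1-\psi_{xx}(0,\Lambda')/c)^{-1}$, we have $|g^0_{zz}|_*\le CC_2\varepsilon$. Solve
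$$\hat g_\tau-f'(m)\hat g_{zz}=\mathcal R,\qquad\hat g(0,\cdot)=g^0,\qquad\hat g=0\ \text{ at }z=0,1,$$
where
$$\mathcal R:=c^{-1}\Big[\rho+\psi_\tau-\mathsf H\big(\psi_{xx}-c+c/L_{zz},\ \varepsilon(\psi_x+cz-cL_z),\ j\big)\Big]-f(m)-f'(m)g_{zz}.$$
Here $j$ and the derivatives of $\psi$ are evaluated at $(\tau,L_z)$. In the norm $\|\cdot\|$, the function $\mathcal R$ differs from the quadratic remainder $f(m+g_{zz})-f(m)-f'(m)g_{zz}$ by at most $C(1+C_1+C_2)\varepsilon$.

The function $\hat g-g^0$ has zero data and source $\mathcal R+f'(m)g^0_{zz}$. Comparison with multiples of $\tau$ and of $z(1-z)$ bounds it by $C(\tau\wedge1)$ times the supremum of this source. Schauder's estimate on cylinders of radius $(\sqrt\tau\wedge1)/2$ now gives
$$\|\hat g_\tau\|+\|\hat g_{zz}\|\le C\big((1+C_1+C_2)\varepsilon+(C_3\varepsilon)^2\big).\tag{B.8}$$
The same estimates give existence, by first cutting the source off near $\tau=0$. Uniqueness follows from the maximum principle. Since $g^0$ is periodic, $\hat g_z(0,0)=\hat g_z(0,1)$.

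**Step 5: The fixed point.** Choose $C_1$ from (B.6), then $C_2$ from (B.7), then $C_3$ from (B.8). For small $\varepsilon$, the map sends $\mathcal K$ into itself.

The map is continuous. Indeed, if inputs converge uniformly, then by interpolation the derivatives that enter the sources converge locally uniformly for $\tau>0$. Also $w$ converges off the limiting interfaces. Every limit point of the outputs solves the limiting linear problems, whose solutions are unique. For (B.2), uniqueness follows from the energy estimate. Schauder's fixed point theorem now gives a fixed point.

At a fixed point, (B.2) holds with $j=\varepsilon k_x$. By (B.5), the equations for $\hat\psi$ and $\hat g$ become (B.1) on the band and on the closed gap, respectively.

At $\tau=0$ the gap has length $1$ and $L=\Lambda-\Lambda(0)$. Legendre duality gives
$$zx-L=x^2/2-\psi(0,x)/c+\Lambda(0).$$
Thus $\varphi(0,\cdot)$ is the constant $c\Lambda(0)$, which we subtract.

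Returning to $(s,\xi)$, we obtain (a) and (b) from Step 3 and the bounds defining $\mathcal K$. Property (c) follows from (B.3), (B.5) and (B.6). For (d), it remains only to note that $\varphi''\le q_++O(\varepsilon)$, $k'=O(\varepsilon)$ and $q_+<D<B^2$. ∎

### B.2 Proof of Lemma 4.3

By weak existence and the Yamada–Watanabe theorem, it suffices to prove pathwise uniqueness for (A.1). By continuity, we may work on a time interval on which the clock is bounded away from $0$. Girsanov's theorem makes $\theta+\widetilde W$ a Brownian motion, so we may also drop the drift. We adapt Le Gall's local time argument [11] to moving discontinuities.

We first prove an occupation bound. Let $b(\theta)$ be bounded and $7/8$-Hölder, and let $M$ be a continuous martingale whose volatility lies between two positive constants. We claim that
$$\mathbb E\int\mathbf 1_{\{|M-b|<\eta\}}\,d\theta\le C\eta,\qquad0<\eta<1.\tag{B.9}$$

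Extend $b$ by constants, and let $b_\varrho$ be its mollification at scale $\varrho$. Then
$$|b_\varrho-b|\le C(\varrho^{7/8}\wedge1),\qquad |\partial_\theta b_\varrho|+|\partial_\varrho b_\varrho|+\varrho|\partial_\varrho^2b_\varrho|\le C(\varrho^{-1/8}\wedge\varrho^{-1}).$$
For a large constant $K$, the map $z\mapsto Kz+b_{z^2+\eta^2}(\theta)$ therefore has a smooth inverse $\zeta(\theta,x)$. The derivative $\zeta_x$ lies between two positive constants, and $|\zeta|+\eta$ is comparable to $|x-b|+\eta$. Moreover,
$$|\zeta_\theta|+|\zeta_{xx}|\le C(|\zeta|+\eta)^{-1/4}\le C|x-b|^{-1/4}.$$
All constants are independent of $\eta$. The right side is the sum of a bounded function and an $L^2$ function. By Krylov's estimate, the drift of $\zeta(\theta,M)$ has bounded expected total variation. Tanaka's formula then bounds its expected local times, uniformly in the level. The occupation times formula gives (B.9).

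Now let $\xi^1,\xi^2$ be two solutions with the same noise and initial value. Let $b$ be one of the interfaces. Apply (B.9) to $M=\nu\xi^1+(1-\nu)\xi^2$, integrate over $\nu\in[0,1]$, divide by $\eta$, and let $\eta\downarrow0$. Fatou's lemma gives
$$\mathbb E\int\frac{\mathbf 1_{\{\xi^1\ne\xi^2,\ \xi^1\wedge\xi^2\le b\le\xi^1\vee\xi^2\}}}{|\xi^1-\xi^2|}\,d\theta<\infty.$$
Each pair of paths meets or straddles only finitely many interfaces. When no interface lies between the paths, Proposition 4.1(b) gives $|w(\cdot,\xi^1)-w(\cdot,\xi^2)|^2\le C|\xi^1-\xi^2|$. Hence, almost surely,
$$\int\mathbf 1_{\{\xi^1\ne\xi^2\}}\frac{d\langle\xi^1-\xi^2\rangle}{|\xi^1-\xi^2|}<\infty.$$
By the occupation times formula, the local time of $\xi^1-\xi^2$ at zero vanishes [13, Lemma IX.3.3]. Thus $|\xi^1-\xi^2|$ is a martingale starting from zero, and $\xi^1=\xi^2$. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorem 4.1

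(i) By Lemma 4.2(i), (4.5) holds a.e. Since $w_0\le0<w$,
$$F(w)(1-1/w)=\tfrac12n\beta\ell^2(w-1)^2\,\frac{w-w_0}w\ge c_3(w-1)^2\tag{C.1}$$
for some $c_3>0$. Write $\langle v\rangle:=\int ve^{-|\xi|}d\xi$. Integration by parts, (4.5), (C.1) and Young's inequality give
$$\tfrac12\frac d{ds}\langle\varphi'^2\rangle\le-\langle\varphi_s\varphi''\rangle+\langle|\varphi_s\varphi'|\rangle\le-c_4\langle(w-1)^2\rangle+C\langle\varphi'^2+k'^2\rangle$$
for some $c_4>0$. In the same way, (4.2) gives
$$\tfrac12\frac d{ds}\langle k'^2\rangle\le C\langle(w-1)^2\rangle+C\langle k'^2\rangle.$$
Add a small multiple of the second inequality to the first. Gronwall's inequality yields $\varphi'=k'=0$, and then $w=1$ a.e.

(ii) The rules are well-posed equilibria by Lemmas 4.3 and 4.2(ii). The value estimate follows from Lemma 4.1 and the integral of the bound on $\varphi_s$ in Proposition 4.1(c). There is exactly one band per period, so distinct $\varepsilon$ give rules that differ on a set of positive measure.

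(iii) Let $s_1\ge0$ be maximal such that $w=1$ for $s<s_1$, and suppose that $s_1<s_0$. Then $\varphi=k=0$ at $s_1$, so $\varphi'$ and $k'$ tend to zero uniformly as $s\downarrow s_1$.

Integrate the first relation in (4.5) over $\xi$-intervals of a fixed small length. The averages of $1/w$ over these intervals tend to $1$ uniformly as $s\downarrow s_1$. By uniform continuity, $w-w_0\ge(1-w_0)/2$ for $s<s_2$, with some $s_2>s_1$. Thus (C.1) holds for $s<s_2$. The argument in (i) gives $w=1$ there, a contradiction. ∎

### C.2 Proof of Theorem 3.1

For $\ell=\kappa/\beta$, (4.1) gives $\Delta=-v^*$ and $w_0=(\beta-2\alpha/\kappa)/n<1$. Apply Theorem 4.1(i) if $v^*\ge0$. Otherwise, apply Theorem 4.1(ii) with $\rho=(1-\vartheta)\Delta$. ∎

### C.3 Proofs of Corollaries 4.1 and 4.2

If $\lambda^M=\lambda^V$, then $\delta=0$ and $w_0<0$ for every $\ell$, so Theorem 4.1(i) applies. Otherwise take $\ell=-\nu\delta/\beta^2$ with $\nu>0$. Then
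$$w_0=\frac\beta n\Big(\frac2\nu-1\Big),\qquad\Delta=\frac{\delta^2}{2\beta^2}\,\nu(2-\nu).$$
We have $0<w_0<1$ exactly when $2\beta/(n+\beta)<\nu<2$, an interval that contains $(1,2)$. Letting $\nu\downarrow1$ and varying $\rho$ proves Corollary 4.1(i).

As $\nu\downarrow2\beta/(n+\beta)$, $w_0$ tends to $1$ while $\ell$ stays bounded. For small $\rho$, both $w_-$ and $w_+$ are then close to $1$. Proposition 4.1(a) and Theorem 4.1(ii) prove Corollary 4.1(ii).

For Corollary 4.2, give the added investor the label $0$, and keep $\overline Z$ for the average of the original $N$ investors. The mixed performances of an original investor are
$$Z_i-\frac{N\lambda}{N+1}\overline Z-\frac{\lambda}{N+1}Z_0,\qquad\lambda\in\{\lambda^M,\lambda^V\},$$
where $Z_0:=\gamma e^{r(T-t)}X_0$. Define (2.2) with the unequal weights $N\lambda/(N+1)$. Under the equilibrium of [6, Theorem 3.1], the performance inside the variance equals a constant plus $\kappa\int a\,dW$. This is the only use made of (2.3).

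Let investor $0$ keep her strategy from that equilibrium. Our proofs then apply to the other $N$ investors. Her normalized position is a nonzero constant, so the benchmark can be taken to be a constant multiple of $Z_0$. The index is therefore a function of time and the wealth vector.

Her own criterion involves only her own wealth. The computation in Section A.2, with $n=0$, $\alpha=\beta=1$ and $w\equiv1$, shows that she has no profitable deviation. The choice of parameters for Corollary 4.1(ii) completes the proof. ∎

### C.4 Proof of Proposition 5.1

Itô's formula gives
$$-\varphi(s_0,\xi(0))=\mathbb E\int_0^Ta^2\big(-\varphi_s+w\varphi'+\tfrac12w^2\varphi''\big)dt.$$
By Proposition 4.1(c), both $\varphi(s_0,\xi(0))$ and $\int_0^Ta^2\varphi_s\,dt$ equal $\rho s_0+O(\varepsilon)$. With (4.5), this yields
$$\mathbb E\int_0^Tw(w-1)\,dt=O(\varepsilon),\qquad\mathbb E\int_0^TF(w)\,dt=\rho T+O(\varepsilon).$$
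Since $F(w)=\frac12n\beta\ell^2w(w-1)-\Delta(w-1)$ and $\rho=(1-\vartheta)\Delta$, both formulas follow.

For $r=0$, Doob's inequality gives $\mathbb E\sup_t|X_i(t)-x_i|^2\le C\,\mathbb E\int_0^Tw^2dt$, with $C$ independent of the rule. Apply Chebyshev's inequality, then let $\varepsilon\downarrow0$ and $\vartheta\downarrow0$. ∎
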